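\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dF}{d_{\mathcal F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp rate and linear speedup for the\\ federated primal dual fixed point algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The federated primal dual fixed point algorithm (FPDFP) of Zhu, Liang and Zhang minimizes $f(x)+g(Bx)$ by averaging quantized client updates. Its known $O(1/k)$ rate requires a matrix $B$ of full row rank and a single local step, and its constant does not tend to zero as more clients take part. For every $B$ and any number $\tau$ of local steps, we prove that the last iterate satisfies $\E\|x_k-x^*\|^2\le (V+o(1))/(\mu^2k)$. Here $\mu$ is the modulus of strong convexity, and $V$ is an explicit variance of order $1/n$ when $n$ clients are active. Without quantization, $V$ involves only the variance of the pooled minibatch gradient along a subspace determined by the solution, and the constant is attained. No strict complementarity is assumed. We also give a finite-time bound whose remainder is uniform in $n$ and $\tau$. The remainder is $O(k^{-2}\log^2k)$ for polyhedral $g$ and $o(1/k)$ in general. The first rate is optimal up to the logarithm, and the second cannot be improved.
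\end{abstract}

\noindent\textbf{Key words.} Federated learning, primal dual fixed point method, linear speedup, local updates, quantization.

\section{Introduction}
In federated learning, a server trains a model on data that stay with $N$ clients. The loss has the form
\[
f(x)=\frac1N\sum_{i=1}^Nf^{(i)}(x),\qquad x\in\R^d,
\]
and only client $i$ can sample gradients of $f^{(i)}$. In a round of FedAvg \cite{FedAvg}, $n$ randomly chosen clients take $\tau$ stochastic gradient steps each, and the server averages their models. FedPAQ \cite{FedPAQ} shortens the messages with the unbiased quantizer of \cite{QSGD}. For smooth strongly convex problems, gradient noise of variance $\sigma^2$ contributes $O(\sigma^2/(n\tau k))$ to the error of model averaging after $k$ rounds \cite{Stich}. This property is called linear speedup.

Many models in imaging and statistics are of the composite form
\begin{equation}\label{pb}
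\min_{x\in\R^d}\ f(x)+g(Bx),
\end{equation}
where $B\in\R^{m\times d}$ and $g$ is proper, convex and lower semicontinuous. For $B=I$, Yuan, Zaheer and Reddi \cite{FCO} studied FedMiD, which averages local proximal steps. Averaging does not commute with the proximity operator, and they named the resulting difficulty the ``curse of primal averaging''. Dual averaging \cite{FCO,Bao} and the decoupled method of \cite{ZHJ} avoid it by averaging other variables. So does the recent FedNMap of Huang, Pu and Johansson \cite{FedNMap}, which reaches the objective error $\tilde O(\sigma^2/(n\tau k)+\sigma^2/k^2)$ under a Polyak--\L ojasiewicz condition. All these methods evaluate the proximity operator of the whole regularizer, which for $g\circ B$ usually needs an inner solver.

The primal dual fixed point method (PDFP) \cite{PDFP,LV} uses only $B$, $B^T$ and the proximity operator of the conjugate $g^*$. Building on its stochastic version \cite{SPDFP}, Zhu, Liang and Zhang \cite{FPDFP} introduced the federated version FPDFP. Their main result \cite[Theorem 3.5]{FPDFP} concerns a $\mu$-strongly convex $f$, bounded dual iterates and the step size $\gamma_k=2/(D_1k+1)$ with $D_1<2\mu$. If $\tau=1$ and $B$ has full row rank, it gives
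\begin{equation}\label{old}
\E\|x_k-x^*\|^2\le\frac{4D_2}{D_1(D_1k+1)}+O(k^{-2}).
\end{equation}
The constant satisfies $D_2\ge\sigma^2+\delta^2$ for every $n$, where $\delta$ measures heterogeneity. Thus \eqref{old} shows no linear speedup. The rank condition fails in both applications considered in \cite{FPDFP}, and the case $\tau>1$ is left open in \cite[Remark 2.2]{FPDFP}.

For centralized methods, finer information is available at nondegenerate solutions. Duchi and Ruan \cite{DR} and Davis, Drusvyatskiy and Jiang \cite{DDJ} proved central limit theorems in which only the noise tangent to an active manifold appears. We obtain a mean-square bound with a similar projection for FPDFP, whether or not an active manifold exists. The contributions are the following.
\begin{itemize}
\item We prove the $O(1/k)$ rate for every $B$ and every $\tau$, with $D_2$ replaced by an explicit constant $V\le5D_2/n$ and with a remainder $o(1/k)$ (Theorems \ref{thm1} and \ref{thm2}). With full participation and no quantization, $V=\sigma_U^2/(n\tau)$, where $\sigma_U\le\sigma$ measures the noise along a subspace $U$. With quantization, a constant $O((\delta^2+1/\tau)/n)$ is available once $n$ exceeds a threshold independent of $\tau$. In particular, on each fixed problem primal averaging has asymptotic linear speedup.
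\item We bound the remainder by a geometric modulus, uniformly in $n$ and $\tau$. It is $O(k^{-1-\eta})$ with some $\eta>0$ for semialgebraic $g$. It is $O(k^{-2}\log^2k)$ for polyhedral $g$ and for nondegenerate total variation problems.
\item We give examples showing that the leading term and the remainder are sharp, and that the bound on the dual iterates cannot simply be omitted.
\end{itemize}

\paragraph{Paper organization}
Section \ref{sec:alg} describes the algorithm and Section \ref{sec:conv} gives the convergence theorems. Applications and lower bounds are in Section \ref{sec:ex}. The technical lemmas are proved in the Appendix.

\section{Algorithm}\label{sec:alg}
Algorithm \ref{alg} is FPDFP with $\tau$ local steps. For $\tau=1$ it is exactly the method of \cite{FPDFP}.

\begin{algorithm}[h]
\caption{FPDFP with $\tau$ local steps}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\R^d$, $v_0\in\R^m$, $\lambda>0$, step sizes $\gamma_k>0$, integers $1\le n\le N$ and $\tau\ge1$.
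\FOR{$k=0,1,2,\dots$}
\STATE The server draws a uniform subset $\mathcal S_k$ of $n$ clients and sends them $(x_k,v_k)$.
\FOR{$i\in\mathcal S_k$}
\STATE $(x^{(i)}_{k,0},v^{(i)}_{k,0})=(x_k,v_k)$
\FOR{$t=0,\dots,\tau-1$}
\STATE $x^{(i)}_{k,t+1/2}=x^{(i)}_{k,t}-\gamma_k\tilde\nabla f^{(i)}(x^{(i)}_{k,t})$
\STATE $v^{(i)}_{k,t+1}=\mathrm{Prox}_{\frac{\lambda}{\gamma_k}g^*}\big(\frac{\lambda}{\gamma_k}Bx^{(i)}_{k,t+1/2}+(I-\lambda BB^T)v^{(i)}_{k,t}\big)$
\STATE $x^{(i)}_{k,t+1}=x^{(i)}_{k,t+1/2}-\gamma_kB^Tv^{(i)}_{k,t+1}$
\ENDFOR
\STATE Upload $Q(x^{(i)}_{k,\tau}-x_k)$ and $Q(v^{(i)}_{k,\tau})$.
\ENDFOR
\STATE $x_{k+1}=x_k+\frac1n\sum_{i\in\mathcal S_k}Q(x^{(i)}_{k,\tau}-x_k)$ and $v_{k+1}=\frac1n\sum_{i\in\mathcal S_k}Q(v^{(i)}_{k,\tau})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each client selection, stochastic gradient $\tilde\nabla f^{(i)}$ and call of the quantizer $Q$ uses fresh independent randomness. In the analysis, the local iterates are defined for all $N$ clients, selected or not. We write $\E_k$ for the expectation given the history before round $k$. The step size is always
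\begin{equation}\label{step}
\gamma_k=\frac{\alpha_k}{\tau},\qquad \alpha_k=\frac{2}{D_1k+1},\qquad D_1>0 .
\end{equation}

\begin{remark}
For $g=0$ the algorithm is FedPAQ. For $B=I$ and $\lambda=1$, Moreau's identity turns the local step into $x\mapsto\mathrm{Prox}_{\gamma_kg}(x-\gamma_k\tilde\nabla f^{(i)}(x))$. The results below therefore also cover plain averaging of local proximal SGD.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}
As in \cite{FPDFP}, we work with a primal dual solution $(x^*,v^*)$ of \eqref{pb}. Writing $y^*=Bx^*$, this means
\[
v^*\in\partial g(y^*),\qquad\nabla f(x^*)+B^Tv^*=0 .
\]
In the assumptions below, $G\ge1$ and $M>0$ are constants.

\begin{assumption}\label{a1}
$\nabla f$ is $\frac1\beta$-Lipschitz. If $\tau\ge2$, so is every $\nabla f^{(i)}$.
\end{assumption}
\begin{assumption}\label{a2}
$f$ is $\mu$-strongly convex.
\end{assumption}
\begin{assumption}\label{a3}
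For all $w$, we have $\E Q(w)=w$, $\E\|Q(w)-w\|^2\le q\|w\|^2$, and $\|Q(w)\|\le G\|w\|$ almost surely.
\end{assumption}
\begin{assumption}\label{a4}
For all $i$ and $x$, the vector $\tilde\nabla f^{(i)}(x)$ has mean $\nabla f^{(i)}(x)$ and norm at most $G(1+\|x-x^*\|)$ almost surely, and
$\E\|\tilde\nabla f^{(i)}(x)-\nabla f^{(i)}(x)\|^2\le(\sigma+G\|x-x^*\|)^2$.
\end{assumption}
\begin{assumption}\label{a5}
For all $x$, $\frac1N\sum_i\|\nabla f^{(i)}(x)-\nabla f(x)\|^2\le(\delta+G\|x-x^*\|)^2$.
\end{assumption}
\begin{assumption}\label{a6}
The vectors $v^*$, $v_0$ and $v^{(i)}_{k,t}$, $1\le t\le\tau$, have norm at most $M$.
\end{assumption}

For $\tau=1$ these conditions follow from those of \cite{FPDFP}, with $M$ chosen to cover $v^*$ and $v_0$ as well. Indeed, the quantizer used there changes each coordinate of $w$ by at most $\|w\|$. A minibatch gradient takes finitely many equally likely values, so a uniform variance bound implies a uniform bound on its noise. Assumptions \ref{a4} and \ref{a5} also allow least squares losses, whose variances grow with $x$. Assumption \ref{a6} holds whenever $g$ is $M$-Lipschitz and $\|v_0\|\le M$.

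We next describe the geometry at the solution. Put $s(v)=B^T(v-v^*)=\nabla f(x^*)+B^Tv$, and define
\[
\mathcal K=\{t\,s(v):t\ge0,\ v\in\partial g(y^*)\},\qquad L=\mathcal K\cap(-\mathcal K),\qquad U=L^\perp .
\]
Since $\mathcal K$ is a convex cone, $L$ is a subspace. Let $P$ be the orthogonal projection onto $U$. For example, if $g(Bx)=\|x\|_1$, then $U$ is spanned by the coordinates $j$ with $|\partial_jf(x^*)|=1$. When $0$ is in the relative interior of $s(\partial g(y^*))$, the splitting $U\oplus L$ is the $\mathcal{UV}$-decomposition of \cite{LOS}.

Fix a polytope $\mathcal D\subset\{\|v\|\le2M\}$ whose interior contains $\{\|v\|\le M\}$, and set
\[
\mathcal G=\{(y,v):v\in\partial g(y)\cap\mathcal D\},\qquad
\mathcal C=\partial g(y^*)\cap\mathcal D,\qquad
\mathcal F=\{v\in\mathcal C:s(v)\in L\}.
\]
The set $\mathcal F$ is compact and convex, and it contains $v^*$. Let $\dF$ be the distance to $\mathcal F$, and let $\Gamma=\max_{v\in\mathcal F}\|s(v)\|\le3M\|B\|$.

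Let $\sigma_U\le\sigma$ and $\delta_U\le\delta$ be nonnegative numbers for which the variance bounds in Assumptions \ref{a4} and \ref{a5} hold with $P$ applied inside the norms on the left. The leading constant in our bounds is
\begin{equation}\label{V}
V=V_0+\frac qn\Big(\sqrt{\sigma^2/\tau+\delta^2}+\Gamma\Big)^2,\qquad
V_0=\frac{\sigma_U^2}{n\tau}+\frac{N-n}{n(N-1)}\,\delta_U^2 ,
\end{equation}
where the last term is zero if $N=1$. The remainder is governed by the modulus
\begin{equation}\label{omega}
\omega(\Lambda)=\min_{p\in U,\ \|p\|\le\Lambda}\ \sup_{(y,v)\in\mathcal G}\big\{\dF(v)-\ip{p}{s(v)}-\Lambda\|y-y^*\|\big\},\qquad\Lambda\ge1 .
\end{equation}
The supremum is a finite Lipschitz function of $p$, so the minimum is attained. The function $\omega$ is nonincreasing, and the choice $(y,v)=(y^*,v^*)$ shows that $\omega\ge0$.

\begin{lemma}\label{lem:omega}
\begin{enumerate}
\item[(a)] $\omega(\Lambda)\to0$ as $\Lambda\to\infty$.
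\item[(b)] If $g$ is semialgebraic, then $\omega(\Lambda)=O(\Lambda^{-c})$ for some $c>0$.
\item[(c)] If $g$ is polyhedral, then $\omega(\Lambda)=0$ for all large $\Lambda$. The same is true if $g$ is an $M$-Lipschitz weighted $\ell_{1,2}$ norm and $0\in\operatorname{ri}\partial(f+g\circ B)(x^*)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix A. From now on, $r_k=\|x_k-x^*\|$. The letter $C$ denotes constants that may change from line to line. Constants may depend on $\beta,\mu,q,G,\sigma,\delta,M,B,\lambda,D_1,r_0$ and on the radius $\rho$ of Lemma \ref{lem:geo}. They never depend on $k,n,N,\tau$, or on the parameters $T,\Lambda$ below.

The argument in \cite{FPDFP} bounds the error of each client and then applies Jensen's inequality, which loses the factor $n$. If one averages first, the subgradients are evaluated at distance $O(\alpha_k)$ from $Bx_k$, and the resulting error has the same order as the variance term. The next lemma absorbs this error into a small correction of the squared distance.

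\begin{lemma}\label{lem:key}
Let Assumptions \ref{a1}--\ref{a6} hold. Fix $T,\Lambda\ge1$ and put $\epsilon=e^{-T}+T\omega(\Lambda)$. There are functions $\Phi_k:\R^d\to\R$ such that, for all $k\ge0$ and all $x$,
\begin{gather}
\big|\Phi_k(x)-\|x-x^*\|^2\big|\le CT\Lambda\,\alpha_k\|x-x^*\|,\label{key1}\\
\E_k\Phi_{k+1}(x_{k+1})\le\Phi_k(x_k)-2\mu\alpha_kr_k^2+\alpha_k^2\big[V+C\epsilon+Cr_k^2+CT\Lambda(r_k+\alpha_k)\big].\label{key2}
\end{gather}
Also $r_{k+1}\le C(r_k+\alpha_k)$ almost surely. Finally, there are constants $n_0$ and $C_1$ such that, for $n\ge n_0$, the same statements hold with $V$ replaced by
\begin{equation}\label{Vp}
V'=V_0+C_1\frac qn\Big(\delta^2+\frac1\tau\Big).
\end{equation}
\end{lemma}

The proof is in Appendix C. Correcting a Lyapunov function by a small perturbation is a classical device of stochastic approximation \cite{KY}. Adapting it to the faces of a convex set was suggested by the work of Dupuis and Ishii \cite{DI}, and the exponential weight we use is in the spirit of drift analysis \cite{Hajek}. We now solve the recursion.

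\begin{lemma}\label{lem:rec}
In the setting of Lemma \ref{lem:key}, let $h=D_1/2$, $1<\chi\le2$, $\chi h<\nu<2\mu$ and $0<\kappa<1$. Then
\begin{equation}\label{rec}
\kappa\,\E r_k^2\le\frac{V+C\epsilon}{\nu-h}\,\alpha_k+C(T\Lambda)^2\alpha_k^\chi\qquad\text{for all }k\ge0,
\end{equation}
where $C$ may also depend on $\chi,\nu,\kappa$. If $n\ge n_0$, then $V$ may be replaced by $V'$.
\end{lemma}

\begin{proof}
By \eqref{key1}, $-\nu\alpha_kr_k^2\le-\nu\alpha_k\Phi_k(x_k)+CT\Lambda\alpha_k^2r_k$. By Young's inequality,
\[
CT\Lambda\alpha_k^2r_k\le\tfrac12(2\mu-\nu)\alpha_kr_k^2+C(T\Lambda)^2\alpha_k^3 .
\]
Choose a constant $K_0$ such that, for $k\ge K_0$, we have $\nu\alpha_k\le1$ and the term $C\alpha_k^2r_k^2$ in \eqref{key2} is at most $\frac12(2\mu-\nu)\alpha_kr_k^2$. Since $\alpha_k\le2$, the numbers $\varphi_k=\E\Phi_k(x_k)$ satisfy
\[
\varphi_{k+1}\le(1-\nu\alpha_k)\varphi_k+(V+C\epsilon)\alpha_k^2+C(T\Lambda)^2\alpha_k^{1+\chi},\qquad k\ge K_0 .
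\]
The almost sure bound in Lemma \ref{lem:key} gives $r_k\le C$ for $k\le K_0$, so $\varphi_{K_0}\le CT\Lambda$. Next, $\alpha_{k+1}=\alpha_k/(1+h\alpha_k)$ implies $\alpha_{k+1}^j\ge\alpha_k^j(1-jh\alpha_k)$ for $j\in\{1,\chi\}$. As $\nu>\chi h$, induction yields
\[
\varphi_k\le\frac{V+C\epsilon}{\nu-h}\alpha_k+C'(T\Lambda)^2\alpha_k^\chi,\qquad k\ge K_0,
\]
for a sufficiently large constant $C'$. Finally, \eqref{key1} and Young's inequality give $\kappa r_k^2\le\Phi_k(x_k)+C(T\Lambda)^2\alpha_k^2$. This proves \eqref{rec} for $k\ge K_0$, and enlarging $C$ covers $k<K_0$. The proof for $V'$ is identical.
\end{proof}

\begin{theorem}\label{thm1}
Let Assumptions \ref{a1}--\ref{a6} hold, and let $B$, $\lambda>0$ and $\tau\ge1$ be arbitrary. If $0<D_1<4\mu$ in \eqref{step}, then
\begin{equation}\label{asym}
\limsup_{k\to\infty}\ k\,\E\|x_k-x^*\|^2\le\frac{4V}{D_1(4\mu-D_1)} .
\end{equation}
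For $D_1=2\mu$ the right-hand side is $V/\mu^2$. If $n\ge n_0$, then $V$ may be replaced by $V'$.
\end{theorem}

\begin{proof}
Fix $\nu\in(h,2\mu)$ and $\kappa\in(0,1)$, and choose $\chi\in(1,2]$ with $\chi h<\nu$. Since $k\alpha_k\to1/h$, the estimate \eqref{rec} gives
\[
\limsup_{k\to\infty}k\,\E r_k^2\le\frac{V+C(e^{-T}+T\omega(\Lambda))}{\kappa h(\nu-h)} .
\]
Let $\Lambda\to\infty$ and use Lemma \ref{lem:omega}(a). Then let $T\to\infty$, and finally $\kappa\to1$ and $\nu\to2\mu$.
\end{proof}

For the range of $D_1$ used in \cite{FPDFP}, we obtain a bound at every round.

\begin{theorem}\label{thm2}
Let Assumptions \ref{a1}--\ref{a6} hold, and let $B$, $\lambda>0$ and $\tau\ge1$ be arbitrary. If $0<D_1<2\mu$ in \eqref{step}, then for all $k\ge1$,
\begin{equation}\label{main}
\E\Big[\|x_k-x^*\|^2+\frac{\gamma_k^2}{\lambda}\|v_k-v^*\|^2\Big]\le\frac{4V}{D_1(D_1k+1)}+C\mathcal R_k,
\end{equation}
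where
\[
\mathcal R_k=\inf_{T,\Lambda\ge1}\Big\{\frac{e^{-T}+T\omega(\Lambda)}{k}+\frac{T^2\Lambda^2}{k^2}\Big\}.
\]
If $n\ge n_0$, then $V$ may be replaced by $V'$. The remainder does not depend on $n$ or $\tau$, and:
\begin{enumerate}
\item[(a)] $\mathcal R_k=o(1/k)$ in all cases;
\item[(b)] $\mathcal R_k=O(k^{-1-\eta})$ for some $\eta>0$ if $g$ is semialgebraic;
\item[(c)] $\mathcal R_k=O(k^{-2}\log^2k)$ in the two cases of Lemma \ref{lem:omega}(c).
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:rec} with $\chi=2$, $\nu=h+\mu$ and $\kappa=h/\mu$. This gives
\[
\E r_k^2\le\frac{V\alpha_k}{h}+C\epsilon\alpha_k+C(T\Lambda)^2\alpha_k^2,
\]
and $V\alpha_k/h$ is the first term on the right of \eqref{main}. Assumptions \ref{a3} and \ref{a6} give $\|v_k\|\le GM$, so the dual term is at most $C/k^2$. Taking the infimum over $T$ and $\Lambda$ proves \eqref{main}.

The three rates follow from Lemma \ref{lem:omega}. For (a), note that $\limsup_kk\mathcal R_k\le e^{-T}+T\omega(\Lambda)$ for all $T,\Lambda$. For (b), take $T=1+\log k$ and $\Lambda=k^{1/4}$. For (c), take the same $T$ and a fixed $\Lambda$ with $\omega(\Lambda)=0$.
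\end{proof}

\begin{remark}
The constant in \eqref{old} satisfies $D_2\ge\sigma^2+\delta^2+4q(\sigma^2+\delta^2+M^2\|B\|^2)$; see \cite[Lemma 3.2]{FPDFP}. On the other hand, $nV\le\sigma^2+\delta^2+q(2\sigma^2+2\delta^2+18M^2\|B\|^2)$. Hence $V\le5D_2/n$. With exact gradients, full participation and no quantization, we have $V=0$ for arbitrarily heterogeneous clients, so the order of convergence improves as well.
\end{remark}

\begin{remark}
The bound for FedNMap \cite{FedNMap} is proved with full participation, uncompressed messages and an exact proximity operator. In that setting our leading term is $\sigma_U^2/(\mu^2n\tau k)$. It has no logarithm and contains only the noise along $U$. For an $\ell_1$ regularizer with isotropic noise, $\sigma_U^2=\sigma^2\dim U/d$. The two results are not nested: \cite{FedNMap} treats objective values and nonconvex losses, and it needs no analogue of Assumption \ref{a6} or of the modulus $\omega$.
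\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Graph-Guided Logistic Regression and CT Reconstruction}
In both models studied in \cite{FPDFP}, $B$ has more rows than columns, so \eqref{old} does not apply. The first model has a ridge-regularized logistic loss, and $g$ is a multiple of the $\ell_1$ norm. Theorem \ref{thm2}(c) applies to it for every graph. The second has a least squares loss and isotropic total variation, so $g$ is an $\ell_{1,2}$ norm. If the discrete Radon transform is injective, Theorem \ref{thm2}(b) applies to it, and (c) applies under strict complementarity.

\subsection{Sharpness of the Leading Term}
We use Chung's lemma \cite{Chung} in the following form. If $a_k\ge0$ and $a_{k+1}=(1-\frac{c+o(1)}k)a_k+\frac{b+o(1)}{k^2}$ with $c>1$ and $b\ge0$, then $ka_k\to b/(c-1)$.

\begin{proposition}
\begin{enumerate}
\item[(a)] For all $n,N,\tau$ and all $q,\Gamma\ge0$ with $q\Gamma=0$, there are problems with $V>0$ for which \eqref{asym} is an equality.
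\item[(b)] Let $n=N=1$, $\sigma=\delta=0$, $\Gamma>0$ and $q\ge512/3$, so that $V=q\Gamma^2$. There are a problem and a quantizer for which, for every $\tau$, the left side of \eqref{asym} is at least $1/32$ of the right side.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $x=(u,l)\in\R^2$. Take $B=(0\ \ 1)$, $g=\Gamma|\cdot|$, $\lambda=1$ and $f^{(i)}(x)=\frac\mu2\|x\|^2+\ip{\zeta_i}{x}$ with $\sum_i\zeta_i=0$. Then $x^*=0$ and $v^*=0$. The space $U$ is the $u$-axis if $\Gamma>0$, and $U=\R^2$ if $\Gamma=0$.

(a) Add to the gradients i.i.d.\ bounded centered noise with nonzero variance in $u$, and let $\sigma,\sigma_U,\delta,\delta_U$ be the exact standard deviations. Let $Q(w)=(1+q)w$ with probability $1/(1+q)$, and $Q(w)=0$ otherwise. Its variance is exactly $q\|w\|^2$. The local recursion for $Px$ is linear, with multiplier $1-\mu\gamma_k$. Since $q\Gamma=0$, the sequence $a_k=\E\|Px_k\|^2$ satisfies
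\[
a_{k+1}=(1-2\mu\alpha_k+O(\alpha_k^2))a_k+(V+o(1))\alpha_k^2 .
\]
Chung's lemma gives $ka_k\to4V/(D_1(4\mu-D_1))$.

(b) Take $\mu=D_1=1$ and $x_0=(1,0)$. Let $Q(w)=w+c\|w\|\xi$, with $\xi$ uniform on $[-1,1]^2$ and $q=2c^2/3$, so that $c\ge16$. The dual message has no effect, because $I-\lambda BB^T=0$.

For $k\ge1$, a local step soft-thresholds $(1-\gamma_k)l$ at level $\gamma_k\Gamma$. Hence the increment $w_k=x^{(1)}_{k,\tau}-x_k$ satisfies $\|w_k\|\ge\alpha_k\Gamma h_k$, where $h_k=\min\{1,|l_k|/(\alpha_k\Gamma)\}$. Given the past, $l_{k+1}$ is uniform on an interval of half-length $c\|w_k\|\ge16\alpha_{k+1}\Gamma h_k$. A variable $X$ that is uniform on an interval of half-length $b$ has $\E|X|^{-1/2}\le2b^{-1/2}$. Therefore
\[
\E h_{k+1}^{-1/2}\le1+\tfrac12\E h_k^{-1/2}.
\]
Also $\E h_1^{-1/2}<\infty$, because $w_0\ne0$. Jensen's inequality now gives $\liminf_k\E h_k^2\ge1/16$. Finally,
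\[
\E u_{k+1}^2\ge(1-2\alpha_k)\E u_k^2+\tfrac q2\alpha_k^2\Gamma^2\E h_k^2 .
\]
Comparison with Chung's recursion yields $\liminf_kk\,\E u_k^2\ge\frac43\cdot\frac{q\Gamma^2}{32}$.
\end{proof}

Part (b) shows that some lower bound on $n$ is needed to pass from $V$ to $V'$.

\subsection{Sharpness of the Remainder}

\begin{proposition}\label{prop:rem}
There are problems with $d=2$, $B=I$, Lipschitz $g$ and $V=0$, on which the algorithm is deterministic and has the following behavior.
\begin{enumerate}
\item[(a)] Given any positive sequence $\epsilon_k\to0$, some $g$ gives $\limsup_kk\,r_k^2/\epsilon_k=\infty$.
\item[(b)] Given an even integer $j\ge2$, some semialgebraic $g$ gives $r_k^2\ge ck^{-1-1/(2j-1)}$ for large $k$, with $c>0$. For this $g$, $\mathcal R_k=O(k^{-1-1/(2j-1)}\log^2k)$.
\item[(c)] Some polyhedral $g$ gives $r_k^2\ge4/(k+2)^2$ for all $k\ge2$.
\end{enumerate}
\end{proposition}

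\begin{proof}
Take $n=N=2$, $\tau=\lambda=D_1=1$, exact gradients, no quantization and $x_0=v_0=0$. For $x=(u,l)$, let the two losses be $\frac12\|x\|^2\pm l$. Let $g$ be the support function of a compact convex set $X\subset[-1,0]\times[-1,1]$ that contains $0$ and is symmetric about the $u$-axis. Then $x^*=v^*=0$ and $V=0$, and the dual step is the projection $\Pi_X$.

Let $-\psi(Z)$ be the first coordinate of $\Pi_X(Z,1)$. By symmetry $x_k=(u_k,0)$, and
\[
u_{k+1}=\frac2{k+1}\big(Z_k+\psi(Z_k)\big),\qquad Z_k=\frac{k-1}2u_k .
\]
Both $\Pi_X$ and $I-\Pi_X$ are monotone. Thus $\psi$ is nonincreasing and $Z+\psi(Z)$ is nondecreasing. We claim that
\begin{equation}\label{stall}
Z\ge0\ \text{ and }\ \psi(Z)=a>0\quad\Longrightarrow\quad u_k\ge a\ \text{ for }2\le k\le2+2Z/a .
\end{equation}
Indeed, $u_2=\psi(0)\ge a$. If $u_k\ge a$ and $(k-1)a/2\le Z$, then $u_{k+1}\ge\frac2{k+1}(\frac{k-1}2a+a)=a$.

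(a) Put $a_0=1$ and $b_j=2^{-j}$. For $j\ge1$, choose $0<a_j\le a_{j-1}b_j/4$ such that $k_j=b_j/(2a_j^2)$ is an integer and $j\epsilon_{k_j}\le b_j$. Let $X$ be the closed convex hull of the points $(-a_j,\pm b_j)$, $j\ge1$. For $Z=b_j/(4a_j)-a_j\ge0$, we have $\Pi_X(Z,1)=(-a_j,b_j)$. To verify this, it suffices to check that
\[
\frac{b_j}{4a_j}(a_j-a_i)+(1-b_j)(b_i-b_j)\le0\qquad\text{for all }i\ge1 .
\]
For $i>j$ the two terms are at most $b_j/4$ and $-b_j/4$. For $i<j$ they are at most $-1/2$ and $1/2$. Since $2+2Z/a_j=k_j$, \eqref{stall} gives $k_ju_{k_j}^2\ge b_j/2\ge j\epsilon_{k_j}/2$.

(b) Let $X=\{(-a,b):b^j\le a\le1\}$. For small $b>0$ and $Z=(1-b)/(jb^{j-1})-b^j$, we have $\Pi_X(Z,1)=(-b^j,b)$. Taking $b=(jk)^{-1/(2j-1)}$ in \eqref{stall} gives the lower bound. Here $L=\{0\}$ and $\mathcal F=\{0\}$. The choice $p=(-\Lambda,0)$ gives
\[
\omega(\Lambda)\le\sup_{0\le a\le1}(2a^{1/j}-\Lambda a)=O(\Lambda^{-1/(j-1)}).
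\]
The bound on $\mathcal R_k$ follows with $T=1+\log k$ and $\Lambda=k^{(j-1)/(2j-1)}$.

(c) Let $X$ be the triangle with vertices $0$ and $(-1,\pm1)$. Then $\Pi_X(1-2a,1)=(-a,a)$ for $0<a\le1/2$. Apply \eqref{stall} with $a=2/(k+2)$.
\end{proof}

\subsection{Unbounded Dual Variables}
Without Assumption \ref{a6}, the mean-square error can diverge even if $B$ has full row rank. Take $d=m=n=N=\tau=1$, $B=1$, $\lambda=1/2$, $f(x)=x^2/2$ with exact gradients, and let $g$ be the indicator function of $\{0\}$. Start from $(x_0,v_0)=(0,1)$, and let $Q(w)$ have variance exactly $qw^2$ with $q>4$. The local output is
\[
\bar v_k=\frac{1-\gamma_k}{2\gamma_k}x_k+\frac{v_k}2,\qquad \bar x_k=\frac{(1-\gamma_k)x_k-\gamma_kv_k}2 .
\]
Given the past and $x_{k+1}$, the variable $v_{k+1}$ has variance $q\bar v_k^2$. Thus $\E\bar v_{k+1}^2\ge\frac q4\E\bar v_k^2$ and $\E x_{k+2}^2\ge\frac q4\gamma_{k+1}^2\E\bar v_k^2$. Since $\bar v_0=1/2$, the error grows exponentially.

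\section{Conclusion}
We showed that FPDFP converges at the rate $O(1/k)$ for every matrix $B$ and every number of local steps, with a leading constant of order $1/n$. The bias caused by averaging nonlinear local updates enters only through a remainder of lower order. This remainder is $O(k^{-2}\log^2k)$ for polyhedral regularizers. In general it depends on the geometry of the problem, and Proposition \ref{prop:rem} shows that this dependence is unavoidable.

\section{Appendix}

\subsection{Appendix A}
This part contains the convex analysis.

\begin{proof}[Proof of Lemma \ref{lem:omega}]
We first record that
\begin{equation}\label{face}
v_j\in\mathcal C,\quad c_j>0,\quad\sum_jc_jPs(v_j)=0\quad\Longrightarrow\quad v_j\in\mathcal F\ \text{ for all }j
\end{equation}
for any finite family. Indeed, $\bar s=\sum_jc_js(v_j)$ lies in $L$. Hence $-c_js(v_j)=-\bar s+\sum_{i\ne j}c_is(v_i)$ lies in $\mathcal K$, and so $s(v_j)\in L$.

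(a) Fix $\varepsilon>0$. The convex hull of $\{(Ps(v),\dF(v)):v\in\mathcal C\}$ is a compact subset of $U\times\R$. By \eqref{face}, it does not meet the closed ray $\{0\}\times[\varepsilon,\infty)$. Strict separation gives $p\in U$ and $b,c\in\R$ such that
\[
c\,\dF(v)-\ip p{s(v)}<b<c\,\varepsilon\qquad\text{for all }v\in\mathcal C .
\]
The choice $v=v^*$ shows that $b>0$, so $c>0$. After rescaling $p$, we get $\dF(v)-\ip p{s(v)}<\varepsilon$ on $\mathcal C$.

The graph of $\partial g$ is closed and $\mathcal D$ is compact. Hence this inequality remains true for all $(y,v)\in\mathcal G$ with $y$ in some neighborhood of $y^*$. Its left side is bounded on $\mathcal D$, so outside that neighborhood it is at most $\Lambda\|y-y^*\|$ for large $\Lambda$. Thus $\omega(\Lambda)\le\varepsilon$ for large $\Lambda$.

(b) By the Tarski--Seidenberg theorem, $\mathcal G$, $\mathcal F$ and $\omega$ are semialgebraic. A semialgebraic function of one variable is either eventually zero or asymptotic at infinity to a nonzero multiple of a rational power \cite{BCR}. By (a), that power is negative.

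(c) Let $g$ be polyhedral. Then $\mathcal C$ is a polytope. Let $v_j$ range over its vertices outside $\mathcal F$. By \eqref{face}, the convex hull of the points $Ps(v_j)$ does not contain $0$. Separation and rescaling give $p\in U$ with $\dF(v_j)\le\ip p{s(v_j)}$ for all $j$; if there are no such vertices, take $p=0$. At vertices in $\mathcal F$ both sides vanish. By convexity of $\dF$, the inequality holds on all of $\mathcal C$. Moreover, $\partial g(y)\subset\partial g(y^*)$ for $y$ near $y^*$. Treating the other $y$ as in (a), we obtain $\omega(\Lambda)=0$ for large $\Lambda$.

Now let $g(y)=\sum_jw_j\|y_j\|$ over disjoint blocks. The relative interior condition makes $\mathcal K$ a subspace, so $\mathcal F=\mathcal C=\partial g(y^*)$. Let $v\in\partial g(y)$. If $y_j^*=0$, then $v_j$ already lies in the $j$th factor of $\partial g(y^*)$. Otherwise
\[
\Big\|v_j-w_j\frac{y_j^*}{\|y_j^*\|}\Big\|\le\frac{2w_j\|y_j-y_j^*\|}{\|y_j^*\|}.
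\]
Hence $\dF(v)\le\Lambda\|y-y^*\|$ for large $\Lambda$, and we take $p=0$.
\end{proof}

The first estimate in the next lemma is related to the proximal aiming inequality of \cite{DDJ}.

\begin{lemma}\label{lem:geo}
There is $\rho>0$ such that $\{l\in L:\|l\|\le\rho\}\subset s(\mathcal C)$. Let $z=u+l$ with $u\in U$ and $l\in L$. Suppose that $(y,v)\in\mathcal G$ and $\|y-y^*-\alpha Bz\|\le\alpha\eta$ for some $\alpha,\eta>0$. Then
\begin{align}
\ip{s(v)}z&\ge\rho\|l\|-4M\eta,\label{geo1}\\
\ip{s(v)}u&\ge-(\eta+\|B\|\|l\|)\,\dF(v).\label{geo2}
\end{align}
\end{lemma}

\begin{proof}
Since $v^*\in\operatorname{int}\mathcal D$, every vector of $\mathcal K$ has a positive multiple in the convex set $s(\mathcal C)$. Applying this to a basis of $L$ and its negatives gives $\rho$. For $v'\in\mathcal C$, monotonicity of $\partial g$ gives $\ip{v-v'}{y-y^*}\ge0$, and therefore
\[
\ip{s(v)-s(v')}z\ge-\eta\|v-v'\| .
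\]
For \eqref{geo1}, choose $v'$ with $s(v')=\rho l/\|l\|$, or $v'=v^*$ if $l=0$. For \eqref{geo2}, let $v'$ be the projection of $v$ onto $\mathcal F$. Then $s(v')\perp u$, so
\[
\ip{s(v)}u=\ip{s(v)-s(v')}z-\ip{s(v)-s(v')}l\ge-(\eta+\|B\|\|l\|)\|v-v'\| .\qedhere
\]
\end{proof}

\subsection{Appendix B}
This part estimates a single round. Fix $k$, and write $\alpha=\alpha_k$, $r=r_k$, $\bar r=\max\{1,r\}$, $x^i_t=x^{(i)}_{k,t}$ and $v^i_t=v^{(i)}_{k,t}$. Define
\begin{gather*}
z=\frac{x_k-x^*}\alpha,\qquad z^i_t=\frac{x^i_t-x^*}\alpha,\qquad z^+=\frac{x_{k+1}-x^*}\alpha,\\
y^i_{t+1}=Bx^i_{t+1}+\frac{\gamma_k}\lambda(I-\lambda BB^T)(v^i_t-v^i_{t+1}).
\end{gather*}
For a function $\phi$ of $(y,v)$, put $\A[\phi]=\frac1{N\tau}\sum_{i=1}^N\sum_{t=1}^\tau\E_k\phi(y^i_t,v^i_t)$.

\begin{lemma}\label{lem:path}
For $0\le t<\tau$ we have $(y^i_{t+1},v^i_{t+1})\in\mathcal G$. There is a constant $R$ such that, almost surely,
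\begin{align*}
\|z^i_{t+1}-z^i_t\|&\le R\bar r/\tau, & \|y^i_{t+1}-y^*-\alpha Bz^i_t\|&\le\alpha R\bar r/\tau,\\
\|z^+-z\|&\le R\bar r, & \|y^i_{t+1}-y^*-\alpha Bz\|&\le\alpha R\bar r .
\end{align*}
Moreover,
\begin{equation}\label{mean}
\E_k[z-z^+]=\nabla f(x_k)-\nabla f(x^*)+\A[s(v)]+b,\qquad\|b\|\le C\alpha\bar r .
\end{equation}
\end{lemma}

\begin{proof}
The optimality condition of the dual step reads
\[
Bx^i_{t+1/2}+\frac{\gamma_k}\lambda\big((I-\lambda BB^T)v^i_t-v^i_{t+1}\big)\in\partial g^*(v^i_{t+1}).
\]
Since $x^i_{t+1/2}=x^i_{t+1}+\gamma_kB^Tv^i_{t+1}$, the left side equals $y^i_{t+1}$. Together with Assumption \ref{a6}, this proves the first claim. Next,
\begin{equation}\label{local}
\tau(z^i_t-z^i_{t+1})=\tilde\nabla f^{(i)}(x^i_t)+B^Tv^i_{t+1}=\tilde\nabla f^{(i)}(x^i_t)-\nabla f(x^*)+s(v^i_{t+1}).
\end{equation}
As $\alpha\le2$, the norm of this vector is at most $G(1+r+2\|z^i_t-z\|)+M\|B\|$. The discrete Gronwall inequality gives
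\[
\|z^i_t-z\|\le e^{2G}\big(G(1+r)+M\|B\|\big),\qquad0\le t\le\tau .
\]
The four bounds follow from this, from $\|v^i_t\|\le GM$ for $0\le t\le\tau$, and from $\|Q(w)\|\le G\|w\|$.

The selection and the quantizer are unbiased, so $\E_kz^+=\frac1N\sum_i\E_kz^i_\tau$. Summing \eqref{local} gives \eqref{mean} with
\[
b=\frac1{N\tau}\sum_i\sum_{t<\tau}\E_k\big[\nabla f^{(i)}(x^i_t)-\nabla f^{(i)}(x_k)\big].
\]
This vector is zero for $\tau=1$, and has norm at most $\alpha R\bar r/\beta$ otherwise.
\end{proof}

We now separate the three sources of randomness, as in \cite{FedPAQ,FPDFP}. Put
\[
\cE=r+\alpha+\A[\dF],\qquad W_t=\frac1N\sum_i\E_k\|z^i_t-z\|^2,\qquad\zeta_i=\nabla f^{(i)}(x_k)-\nabla f(x_k).
\]

\begin{lemma}\label{lem:var}
If $r\le1$, then
\begin{align}
\E_k\|P(z^+-z)\|^2&\le V_0+\tfrac qnW_\tau+C\cE,\label{var1}\\
\E_k\|z^+\|^2&\le\tfrac1N\textstyle\sum_i\E_k\|z^i_\tau\|^2+\tfrac qnW_\tau,\label{var2}\\
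W_\tau&\le\big(\sqrt{\sigma^2/\tau+\delta^2}+\Gamma\big)^2+C\cE,\label{var3}\\
\tfrac1N\textstyle\sum_i\E_k\|P(z^i_t-z)\|^2&\le\sigma^2/\tau+\delta^2+C\cE\qquad(0\le t\le\tau).\label{var4}
\end{align}
\end{lemma}

\begin{proof}
Given the local iterates and $\mathcal S_k$, the quantization errors are independent and centered. Hence $z^+$ equals $\frac1n\sum_{i\in\mathcal S_k}z^i_\tau$ plus a conditionally centered vector, whose second moment under $\E_k$ is at most $\frac qnW_\tau$. Jensen's inequality gives \eqref{var2}.

Let $\Pi_{\mathcal F}$ be the projection onto $\mathcal F$. By \eqref{local},
\[
z-z^i_t=\tfrac t\tau\zeta_i+\xi^i_t+\bar s^i_t+\varepsilon^i_t,
\]
where
\begin{align*}
\xi^i_t&=\frac1\tau\sum_{j<t}\big(\tilde\nabla f^{(i)}(x^i_j)-\nabla f^{(i)}(x^i_j)\big),\qquad
\bar s^i_t=\frac1\tau\sum_{j<t}s(\Pi_{\mathcal F}v^i_{j+1}),\\
\varepsilon^i_t&=\frac1\tau\sum_{j<t}\Big(\nabla f(x_k)-\nabla f(x^*)+\nabla f^{(i)}(x^i_j)-\nabla f^{(i)}(x_k)+B^T(v^i_{j+1}-\Pi_{\mathcal F}v^i_{j+1})\Big).
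\end{align*}
All four vectors are bounded by $C$ almost surely, and $\frac1N\sum_i\E_k\|\varepsilon^i_t\|\le C\cE$. So deleting $\varepsilon^i_t$ changes each second moment of these increments, or of their average over $\mathcal S_k$, by at most $C\cE$.

We have $P\bar s^i_t=0$ and $\|\bar s^i_t\|\le\Gamma$. The sum defining $\xi^i_t$ is a martingale, and $\|x^i_j-x^*\|\le r+\alpha R$. Thus $\E_k\xi^i_t=0$, and
\[
\E_k\|\xi^i_t\|^2\le\sigma^2/\tau+C\cE,\qquad\frac1N\sum_i\|\zeta_i\|^2\le\delta^2+C\cE .
\]
The same bounds hold with $P$, $\sigma_U$ and $\delta_U$. This proves \eqref{var4}. More precisely, Assumptions \ref{a4} and \ref{a5} give
\[
\Big(\frac1N\sum_i\E_k\|\zeta_i+\xi^i_\tau\|^2\Big)^{1/2}\le\sqrt{\sigma^2/\tau+\delta^2}+C(r+\alpha),
\]
and \eqref{var3} follows from Minkowski's inequality.

Finally, given the past, the vectors $\xi^i_\tau$ are independent of each other and of $\mathcal S_k$. Also $\sum_i\zeta_i=0$. The variance formula for sampling without replacement gives
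\[
\E_k\Big\|\frac1n\sum_{i\in\mathcal S_k}P(\zeta_i+\xi^i_\tau)\Big\|^2=\frac{N-n}{n(N-1)}\cdot\frac1N\sum_i\|P\zeta_i\|^2+\frac1{nN}\sum_i\E_k\|P\xi^i_\tau\|^2\le V_0+C\cE .
\]
Adding the quantization error proves \eqref{var1}.
\end{proof}

\subsection{Appendix C}
We keep the notation of Appendix B and construct the Lyapunov function. Fix $T,\Lambda\ge1$, and let $p$ attain the minimum in \eqref{omega}. Set
\[
a=\min\Big\{\frac1R,\frac\rho{2R^2}\Big\},\qquad\theta(t)=\min\{1,e^{at-T}\}.
\]
For $z=u+l\in U\oplus L$, define
\[
\Psi_0(z)=\frac12\|u\|^2+\int_0^{\|l\|}t\,\theta(t)\,dt,\qquad\Psi_1(z)=\frac12\|z\|^2,\qquad\Psi_2(z)=\ip pz .
\]
The function $\Psi_0$ is almost flat along $L$ when $l$ is small, which removes the noise in those directions. The linear function $\Psi_2$ pays for dual iterates that are far from $\mathcal F$. Write $\cL\Psi=\E_k\Psi(z^+)-\Psi(z)$.

\begin{lemma}\label{lem:drift}
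If $r\le1$, then
\begin{align}
\cL\Psi_0&\le-\frac{\mu r^2}\alpha+\frac{V_0}2+\frac q{2n}W_\tau+Ce^{-T}+CT\cE,\label{d0}\\
\cL\Psi_1&\le-\frac{\mu r^2}\alpha+\Big(\frac q{2n}-\frac\rho{32R}\Big)W_\tau+C\Big(\delta^2+\frac1\tau+\cE\Big),\label{d1}\\
\cL\Psi_2&\le-\A[\dF]+\omega(\Lambda)+C\Lambda(r+\alpha).\label{d2}
\end{align}
\end{lemma}

\begin{proof}
\textbf{i) Estimate of $\cL\Psi_0$.} Put $\theta_0=\theta(\|l\|)$. Then
\begin{equation}\label{grad}
\nabla\Psi_0(z)=\theta_0z+(1-\theta_0)u,\qquad\|\nabla\Psi_0(z)-z\|=(1-\theta_0)\|l\|\le T/a .
\end{equation}
We have $0\le\theta'\le a\theta$ almost everywhere, and $\theta(t+R)\le3\theta(t)$. Hence, on the ball of radius $\|l\|+R$ in $L$, the map $l'\mapsto\theta(\|l'\|)l'$ has Lipschitz constant at most
\[
\theta(\|l\|+R)\big(1+a(\|l\|+R)\big)\le3\theta_0(2+a\|l\|).
\]
Since $\|z^+-z\|\le R$ and $aR^2\le\rho/2$, Taylor's formula gives
\begin{equation}\label{taylor}
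\cL\Psi_0\le-\ip{\nabla\Psi_0(z)}{\E_k[z-z^+]}+\tfrac12\E_k\|P(z^+-z)\|^2+\theta_0\big(3R^2+\tfrac34\rho\|l\|\big).
\end{equation}
We insert \eqref{mean} into the first term. Strong convexity and \eqref{grad} give
\[
\ip{\nabla\Psi_0(z)}{\nabla f(x_k)-\nabla f(x^*)+b}\ge\frac{\mu r^2}\alpha-CT(r+\alpha).
\]
Lemma \ref{lem:geo} with $\eta=R$, together with \eqref{grad}, gives
\[
\ip{\nabla\Psi_0(z)}{\A[s(v)]}\ge\theta_0(\rho\|l\|-4MR)-(R+\|B\|T/a)\,\A[\dF].
\]
The terms containing $\theta_0$ in \eqref{taylor} thus add up to $\theta_0(3R^2+4MR-\rho\|l\|/4)$. This is positive only if $\|l\|\le4(3R^2+4MR)/\rho$, and in that case $\theta_0\le Ce^{-T}$. Now \eqref{var1} yields \eqref{d0}.

\medskip\noindent
\textbf{ii) Estimate of $\cL\Psi_1$.} Let
\[
l^i_t=(I-P)z^i_t,\qquad\bar l_i=\frac1\tau\sum_{t<\tau}\|l^i_t\|,\qquad\bar l=\frac1N\sum_i\E_k\bar l_i,\qquad\bar W=\max_{t\le\tau}W_t .
\]
Expand $\frac12\|z^i_{t+1}\|^2$ using \eqref{local}, apply \eqref{geo1} at $z^i_t$ with $\eta=R/\tau$, and sum over $t$. We obtain
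\[
\tfrac12\E_k\|z^i_\tau\|^2\le\tfrac12\|z\|^2-\frac1\tau\sum_{t<\tau}\E_k\ip{\nabla f^{(i)}(x^i_t)-\nabla f(x^*)}{z^i_t}-\rho\,\E_k\bar l_i+\frac C\tau .
\]
Since $\|z^i_t-z\|\le R$, Assumptions \ref{a1} and \ref{a2} show that the inner product is at least
\[
\frac{\mu r^2}\alpha+\ip{\zeta_i}z+\ip{\zeta_i}{z^i_t-z}-C(r+\alpha).
\]
Average over $i$, and use $\sum_i\zeta_i=0$, the Cauchy--Schwarz inequality and \eqref{var2}. This gives
\begin{equation}\label{half}
\cL\Psi_1\le-\frac{\mu r^2}\alpha+\delta\sqrt{\bar W}-\rho\bar l+\frac q{2n}W_\tau+C\Big(\frac1\tau+\cE\Big).
\end{equation}

It remains to compare $\bar W$ with $\bar l$. Fix $i$ and $t\le\tau$, and let $w=\|l^i_t-l^i_0\|\le R$. Some $t_0\in\{0,t\}$ has $\|l^i_{t_0}\|\ge w/2$. Then $\|l^i_j\|\ge w/4$ whenever $|j-t_0|\le\tau w/(4R)$. At least $\tau w/(4R)-1$ such indices $j$ lie in $\{0,\dots,\tau-1\}$. Therefore $w^2\le16R\bar l_i+4R^2/\tau$. Together with \eqref{var4}, this gives
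\[
\bar W\le16R\bar l+\delta^2+C(1/\tau+\cE).
\]
Substitute the resulting lower bound on $\bar l$ into \eqref{half}. The inequalities $\delta\sqrt{\bar W}\le\frac\rho{32R}\bar W+\frac{8R}\rho\delta^2$ and $W_\tau\le\bar W$ then give \eqref{d1}.

\medskip\noindent
\textbf{iii) Estimate of $\cL\Psi_2$.} By \eqref{mean}, $\cL\Psi_2\le-\A[\ip p{s(v)}]+C\Lambda(r+\alpha)$. The choice of $p$ gives
\[
-\ip p{s(v)}\le\omega(\Lambda)-\dF(v)+\Lambda\|y-y^*\|\qquad\text{on }\mathcal G .
\]
By Lemma \ref{lem:path}, $\|y^i_t-y^*\|\le\|B\|r+R\alpha$. This proves \eqref{d2}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Lemma \ref{lem:path} gives $r_{k+1}\le r+\alpha R\bar r\le C(r+\alpha)$. Let $n_0=16Rq/\rho$, and define
\[
\Psi=(1-\vartheta)\Psi_0+\vartheta\Psi_1+C_2T\Psi_2 .
\]
We take $\vartheta=0$ to obtain the statement with $V$. For $n\ge n_0$, we take $\vartheta=n_0/n\le1$ to obtain the statement with $V'$. The constant $C_2$ is chosen below.

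Suppose first that $r\le1$, and combine the three estimates of Lemma \ref{lem:drift}. For the first choice of $\vartheta$, we bound $W_\tau$ by \eqref{var3}. For the second, the coefficient of $W_\tau$ is $\frac q{2n}-\frac{\vartheta\rho}{32R}=0$, and the term $C\vartheta(\delta^2+1/\tau)$ determines $C_1$ in \eqref{Vp}. In both cases, \eqref{d0} and \eqref{d1} contribute at most $CT\,\A[\dF]$ through $\cE$. We choose $C_2$ so large that \eqref{d2} cancels this contribution. The result is
\begin{equation}\label{total}
2\cL\Psi\le-\frac{2\mu r^2}\alpha+V+C\epsilon+Cr^2+CT\Lambda(r+\alpha),
\end{equation}
with $V'$ in place of $V$ in the second case.

Suppose next that $r>1$. The function $H=\Psi-\Psi_1$ is continuously differentiable and $H(0)=0$. By \eqref{grad}, $\|\nabla H\|\le CT\Lambda$ everywhere. Hence $\cL H\le CT\Lambda r$. By \eqref{mean} and \eqref{geo1} with $\eta=Rr$,
\[
\cL\Psi_1=-\ip z{\E_k[z-z^+]}+\tfrac12\E_k\|z^+-z\|^2\le-\frac{\mu r^2}\alpha+4MRr+Cr^2 .
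\]
So \eqref{total} holds in this case too.

The function $H$ does not depend on $k$. Define
\[
\Phi_k(x)=2\alpha_k^2\,\Psi\Big(\frac{x-x^*}{\alpha_k}\Big)=\|x-x^*\|^2+2\alpha_k^2\,H\Big(\frac{x-x^*}{\alpha_k}\Big).
\]
The bound on $\nabla H$ gives \eqref{key1}, and $\E_k\Phi_k(x_{k+1})-\Phi_k(x_k)=2\alpha_k^2\cL\Psi$. For any $w\in\R^d$,
\[
\Big|\frac{\partial}{\partial\alpha}\big[\alpha^2H(w/\alpha)\big]\Big|=\big|2\alpha H(w/\alpha)-\ip{\nabla H(w/\alpha)}w\big|\le CT\Lambda\|w\| .
\]
Since $0\le\alpha_k-\alpha_{k+1}\le D_1\alpha_k^2/2$, it follows that
\[
|\Phi_{k+1}(x_{k+1})-\Phi_k(x_{k+1})|\le CT\Lambda\alpha_k^2r_{k+1}\le CT\Lambda\alpha_k^2(r_k+\alpha_k).
\]
Adding this to \eqref{total} multiplied by $\alpha_k^2$ proves \eqref{key2}.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{QSGD} D.~Alistarh, D.~Grubic, J.~Li, R.~Tomioka, and M.~Vojnovic, \emph{QSGD: Communication-efficient SGD via gradient quantization and encoding}, NeurIPS, 2017.
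\bibitem{Bao} Y.~Bao, M.~Crawshaw, S.~Luo, and M.~Liu, \emph{Fast composite optimization and statistical recovery in federated learning}, ICML, 2022.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{PDFP} P.~Chen, J.~Huang, and X.~Zhang, \emph{A primal--dual fixed point algorithm for convex separable minimization with applications to image restoration}, Inverse Problems, 29 (2013), 025011.
\bibitem{Chung} K.~L.~Chung, \emph{On a stochastic approximation method}, Ann. Math. Statist., 25 (1954), pp.~463--483.
\bibitem{DDJ} D.~Davis, D.~Drusvyatskiy, and L.~Jiang, \emph{Asymptotic normality and optimality in nonsmooth stochastic approximation}, arXiv:2301.06632, 2023.
\bibitem{DR} J.~C.~Duchi and F.~Ruan, \emph{Asymptotic optimality in stochastic optimization}, Ann. Statist., 49 (2021), pp.~21--48.
\bibitem{DI} P.~Dupuis and H.~Ishii, \emph{On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications}, Stochastics Stochastics Rep., 35 (1991), pp.~31--62.
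\bibitem{Hajek} B.~Hajek, \emph{Hitting-time and occupation-time bounds implied by drift analysis with applications}, Adv. Appl. Probab., 14 (1982), pp.~502--525.
\bibitem{FedNMap} K.~Huang, S.~Pu, and K.~H.~Johansson, \emph{Achieving linear speedup for composite federated learning}, arXiv:2602.03357, 2026.
\bibitem{KY} H.~J.~Kushner and G.~G.~Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed., Springer, 2003.
\bibitem{LOS} C.~Lemar\'echal, F.~Oustry, and C.~Sagastiz\'abal, \emph{The $\mathcal U$-Lagrangian of a convex function}, Trans. Amer. Math. Soc., 352 (2000), pp.~711--729.
\bibitem{LV} I.~Loris and C.~Verhoeven, \emph{On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty}, Inverse Problems, 27 (2011), 125007.
\bibitem{FedAvg} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, \emph{Communication-efficient learning of deep networks from decentralized data}, AISTATS, 2017.
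\bibitem{FedPAQ} A.~Reisizadeh, A.~Mokhtari, H.~Hassani, A.~Jadbabaie, and R.~Pedarsani, \emph{FedPAQ: A communication-efficient federated learning method with periodic averaging and quantization}, AISTATS, 2020.
\bibitem{Stich} S.~U.~Stich, \emph{Local SGD converges fast and communicates little}, ICLR, 2019.
\bibitem{FCO} H.~Yuan, M.~Zaheer, and S.~Reddi, \emph{Federated composite optimization}, ICML, 2021.
\bibitem{ZHJ} J.~Zhang, J.~Hu, and M.~Johansson, \emph{Composite federated learning with heterogeneous data}, arXiv:2309.01795, 2023.
\bibitem{FPDFP} Y.-N.~Zhu, J.~Liang, and X.~Zhang, \emph{Federated primal dual fixed point algorithm}, arXiv:2305.13604, 2023.
\bibitem{SPDFP} Y.-N.~Zhu and X.~Zhang, \emph{Stochastic primal dual fixed point method for composite optimization}, J. Sci. Comput., 84 (2020).
\end{thebibliography}

\end{document}
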